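# Gaps and Weaves: Which Complementarities Admit Approximate Competitive Allocations from Equal Incomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with complementarities value goods only in certain combinations. If each agent wants a single bundle of a cake, a competitive allocation from equal incomes (CAEI) always exists, as Brânzei, Lv and Mehta showed. With two acceptable bundles per agent it may not. We determine which complementarities allow it to be recovered up to a constant factor.

In our relaxation every agent gets an exactly optimal affordable bundle and no good is given out twice. Goods may remain unsold, but the price of all goods, sold or not, is at most $\lambda$ per agent. Fix any finite family of usable bundles, and allow incomes arbitrarily close to one. We show that the worst-case $\lambda$, over all valuations and numbers of agents, is polynomially equivalent to the larger of two parameters of the family. One is its packing integrality gap. The other is the largest degree of a *weave*, a regular pattern of intersections between two packings.

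Incomes can be exactly equal for 0/1 valuations, and for continuous valuations over families of convex plots that are closed under limits and shrinking. The worst-case factor is $(1-o(1))k$ for bundles of at most $k$ goods. For connected bundles in a class of graphs, it is bounded if and only if the treewidth is. The results concern existence, and we give no efficient algorithm.

## 1 Introduction

A classical way to divide resources fairly is to give everyone the same amount of artificial money, post prices, and let people shop [Var74]. The method is well understood when preferences are convex. It is fragile when goods are useful only together, as with the links of a route, the time slots of a job, or the parcels under a building.

Brânzei, Lv and Mehta [BLM16], following [BHM15], studied *single minded* agents, each of whom wants one fixed bundle. Their solution concept, the *competitive allocation from equal incomes* (CAEI), allows money to remain unspent. In cake cutting it amounts to two requirements: the agents can be given disjoint optimal bundles, and the whole cake costs at most the total income. They proved that a CAEI always exists in that setting and left open how to handle general complementarities.

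Exact equilibria do not extend that far. With indivisible goods they can fail even for generic incomes [BNT19, Seg17], and on land they can fail when shape matters [BD04]. The main general positive result is due to Budish [Bud11], who perturbs the incomes and clears the market approximately. His error grows with the number of goods and includes over-demand. Nguyen and Vohra [NV24] bound the excess demand for each good by the degree of complementarity, and Nguyen, Teytelboym and Vardi [NTV23] clear the market in expectation. Such guarantees suit goods that come in many copies, but they may promise a unique good to several agents. Characterizations of when equilibria exist are known for markets in which money has value [BM97, BK19].

The CAEI suggests a different relaxation. We keep optimality and feasibility exact, and let the resource cost $\lambda$ times the total income. Some bound on $\lambda$ is essential, since prohibitive prices support the empty allocation. A bound gives every agent the power to buy a $1/\lambda$ fraction of an equal share of the market. We ask which complementarities admit a $\lambda$ that does not depend on the valuations, the number of agents, or the number of goods.

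### 1.1 Our Contribution

We describe complementarities by a finite family $\mathcal H$ of usable bundles, which the agents may value arbitrarily. Let $\Lambda(\mathcal H)$ be the best factor that can always be guaranteed with incomes arbitrarily close to equal. Two things force it to be large.

- **Gaps.** Some subfamily has a fractional packing much larger than its largest packing. Let $\alpha$ be the largest such ratio.
- **Weaves.** Two packings intersect in a regular pattern, like the rows and columns of a grid. Let $w$ be the largest degree of such a pattern.

Our main result (Theorem 3) is that there is no other obstruction. For absolute constants $c,C>0$ and every $\mathcal H$,
$$\max\{\alpha/2,\;c\,w^{1/5}\}\;\le\;\Lambda(\mathcal H)\;\le\;C(\alpha w)^4 .$$
The upper bound holds for all valuations. The lower bound uses only *multi minded* agents, who are satisfied by any one bundle from a list. For these agents the upper bound holds with exactly equal incomes.

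The proof goes through a fractional parameter that gives the right order of magnitude in natural cases. The worst-case factor is $\Theta(r)$ for bundles made of $r$ intervals of a cake, and it is linear in the treewidth for connected bundles in a planar graph. For bundles of at most $k$ goods it is at most $k$, which is asymptotically optimal. The characterization also extends, with exactly equal incomes, to continuous valuations over families of convex plots that are closed under limits and shrinking.

To prove existence we find an equilibrium in lotteries and round it with Haxell's theorem on independent transversals [Hax01]. Perturbing incomes to obtain such lotteries is an idea from [Bud11, NTV23], and Haxell's methods were brought to allocation problems in [AFS12]. Ordinary market prices, however, do not make the lotteries roundable. The new ingredient is a second price component that charges for conflicts between bundles. Linear programming duality shows that this component is cheap unless there is a fractional weave of large degree.

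## 2 Background

Let $N=\{1,\dots,n\}$ be the agents and $\mathcal R$ the resources. Until Section 4, $\mathcal R$ is a finite set of indivisible goods with one copy of each. A *domain* $\mathcal H$ is a nonempty finite family of nonempty subsets of $\mathcal R$, called *usable bundles*. Agent $i$ has arbitrary values $v_i(S)\ge0$ for $S\in\mathcal H$, with $v_i(\emptyset)=0$. Her valuation is
$$V_i(X)=\max\{v_i(S):S\in\mathcal H\cup\{\emptyset\},\ S\subseteq X\}.$$
Every monotone valuation with $V_i(\emptyset)=0$ has this form for some domain. The agent is *multi minded* if $v_i$ is the indicator of a list $F_i\subseteq\mathcal H$. She is then *served* if her bundle contains a member of $F_i$. Prices are nonnegative and additive.

**Definition.** A *$(\lambda,\varepsilon)$-CAEI* consists of prices $p$, incomes $b_i\in[1,1+\varepsilon]$ and pairwise disjoint bundles $X_i$ such that:

- $p(X_i)\le b_i$, and $V_i(Y)\le V_i(X_i)$ whenever $p(Y)\le b_i$;
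- $p(\mathcal R)\le\lambda n$.

If $\varepsilon=0$ we call it a *$\lambda$-CAEI*. The *inflation* $\Lambda(\mathcal H)$ is the infimum of all $\lambda$ such that every instance on $\mathcal H$, with any number of agents, has a $(\lambda,\varepsilon)$-CAEI for every $\varepsilon>0$.

**Example 1.** The goods form a $t\times t$ grid. One agent accepts any row and another accepts any column. One of them is unserved, so $t$ disjoint bundles each cost more than $1$. Hence $\lambda>t/2$.

**Example 2.** The usable bundles are $m$ single goods, to which two agents assign the same distinct positive values. With equal incomes, both would demand the best affordable good. So no good is affordable and $\lambda>m/2$. This is why general valuations over discrete goods require $\varepsilon>0$.

Write $S\sim T$ if $S\cap T\ne\emptyset$; in particular $S\sim S$ for usable $S$. A *packing* is a family of pairwise disjoint usable bundles. For $x\in\mathbb R_+^{\mathcal H}$, let $|x|=\sum_Sx_S$, and let the *load* of a good $g$ be $\ell_g(x)=\sum_{S\ni g}x_S$. We call $x$ a *fractional packing* if all loads are at most $1$. In that case, for all prices $p$,
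$$\sum_S x_S\,p(S)\le p(\mathcal R).\tag{1}$$

We use three parameters of the domain.

- The *gap* $\alpha$ is the maximum of $\nu^*(F)/\nu(F)$ over nonempty $F\subseteq\mathcal H$. Here $\nu(F)$ is the largest size of a packing in $F$, and $\nu^*(F)$ is the largest weight of a fractional packing supported on $F$.
- A *weave of degree $d$* is a nonempty $d$-regular bipartite graph whose two sides are packings and whose edges join intersecting bundles. Not every intersecting pair needs to be an edge. Let $w$ be the largest degree of a weave.
- A *fractional weave of degree $D$* is a fractional packing $z\ne0$ with symmetric weights $W_{ST}\in[0,1]$, vanishing on disjoint pairs, such that $\sum_TW_{ST}z_T=D$ whenever $z_S>0$. Let $\omega$ be the supremum of these degrees.

A single bundle, placed on both sides in the case of a weave, shows that $\alpha,w,\omega\ge1$. Also $\omega\le|\mathcal H|$. The letters $c,C$ denote positive absolute constants whose values may change.

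## 3 Multiple Discrete Goods

### 3.1 Existence

Ordinary prices can make the expected demand for every good small. The next example shows why that is not enough.

**Example 3.** There are $t$ disjoint blocks of $t$ goods. Agent $0$ demands a uniformly random block, and agent $j\ge 1$ demands a uniformly random good from block $j$. Every load is $2/t$, yet there is no disjoint selection from the supports of these lotteries.

We need prices that rule out such conflicts. We first show that a roughly regular pattern of conflicts contains a fractional weave.

**Lemma 1.** *Let $z\neq0$ be a fractional packing and $\gamma,K>0$. Let $Y$ be a symmetric nonnegative matrix that vanishes on disjoint pairs and satisfies*
$$\sum_TY_{ST}\le z_S,\qquad Y_{ST}\le z_Sz_T/K,\qquad\sum_{S,T}Y_{ST}\ge\gamma|z|.$$
*Then $\omega\ge\gamma^2K/4$.*

*Proof.* Start with the support of $z$. While some remaining $S$ has current row sum less than $\gamma z_S/2$, delete its row and column. Each deletion removes less than $\gamma z_S$ from the total, so some bundles remain. Their final row sums $r_S$ satisfy $\gamma z_S/2\le r_S\le z_S$, so $r$ is a nonzero fractional packing.

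Put $D=\gamma^2K/4$ and $W_{ST}=DY_{ST}/(r_Sr_T)$ on the remaining bundles. Then $W_{ST}\le1$ and $\sum_TW_{ST}r_T=D$. ∎

**Lemma 2 (Pricing conflicts).** *Let $x$ be a fractional packing and $0<\delta\le1$. There are prices $q$ with $q(\mathcal R)\le\delta|x|$ such that*
$$\sum_{T\sim S}x_T\,\bigl(1-q(S)-q(T)\bigr)_+\le 20\,\omega/\delta^2\qquad\text{for all }S\in\mathcal H.\tag{2}$$

*Proof.* Let $K=20\omega/\delta^2$. Minimize $q(\mathcal R)$ over $q,h\ge0$ subject to
$$h_{ST}+q(S)+q(T)\ge1\quad(S\sim T),\qquad\quad\sum_{T\sim S}x_Th_{ST}\le K\quad(S\in\mathcal H).$$
This program is feasible and bounded. Its dual has variables $a_S\ge 0$, and $y_{ST}\ge0$ for ordered pairs $S\sim T$. Let $r$ and $s$ be the vectors of row sums and column sums of $y$. The dual maximizes $\sum_S(r_S-Ka_S)$ subject to two conditions: $y_{ST}\le a_Sx_T$, and $r+s$ is a fractional packing.

Suppose the optimum exceeds $\delta|x|$. Then $y\ne0$, so $x\ne0$. Whenever $r_S<Ka_S$, set $a_S$ and row $S$ of $y$ to zero. This preserves feasibility and increases the objective. We now have
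$$y_{ST}\le r_Sx_T/K\quad\text{and}\quad|r|>\delta|x|.$$
Scale $y$ down until $|r|=\delta|x|$, which preserves the first inequality.

Let $z=(r+s+x)/2$ and $Y=(y+y^{\mathsf T})/2$. Then $z$ is a fractional packing with $|z|\le3|x|/2$. The row sums of $Y$ are at most $z$, and its total is $\delta|x|\ge(2\delta/3)|z|$. Moreover,
$$Y_{ST}\le\frac{r_Sx_T+r_Tx_S}{2K}\le\frac{z_Sz_T}{K/2}.$$
Lemma 1 gives $\omega\ge\delta^2K/18>\omega$, a contradiction. ∎

Condition (2) is convex in $q$, so it can be used inside a fixed point argument.

**Lemma 3.** *Let $b>0$. Suppose that for each agent $i$ and all prices $p$ we are given a nonempty set $D_i(p)\subseteq\mathcal H\cup\{\emptyset\}$ of bundles of price at most $b$. Suppose also that every set $\{p:S\in D_i(p)\}$ is closed. Then there are prices $p$ with $p(\mathcal R)\le400\,\omega bn$ and pairwise disjoint bundles $X_i\in D_i(p)$.*

*Proof.* By scaling, assume $b=1$. Let $L=80\omega$. Consider the compact convex set of tuples $(x^1,\dots,x^n,\pi,q)$ in which each $x^i$ is a lottery over $\mathcal H\cup\{\emptyset\}$, and $\pi,q$ are prices with $\pi(\mathcal R)=Ln$ and $q(\mathcal R)\le Ln$. For such a tuple, let $x$ be the restriction of $\sum_ix^i$ to $\mathcal H$, and put
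$$p=\pi+4q,\qquad\hat x=\frac{x}{\max\{1/L,\ \max_g\ell_g(x)\}}.$$
Then $p(\mathcal R)\le400\omega n$. The vector $\hat x$ is a fractional packing, depends continuously on $x$, and has $|\hat x|\le Ln$.

Map the tuple to the set of all tuples in which:

- the lottery of agent $i$ is supported on $D_i(p)$;
- the first price vector is supported on the goods maximizing $\ell_g(x)$;
- the second price vector satisfies (2) for $\hat x$ with $\delta=1$.

This correspondence has a closed graph and convex values. The values are nonempty by Lemma 2. By Kakutani's theorem there is a fixed point.

At the fixed point every bundle $S$ in the support of $x$ has $p(S)\le1$, so $\pi(S)\le1$ and $q(S)\le1/4$. Therefore
$$Ln\cdot\max_g\ell_g(x)=\sum_g\pi_g\ell_g(x)=\sum_Sx_S\pi(S)\le n,$$
which gives $\hat x=Lx$. For $S,T$ in the support we have $1-q(S)-q(T)\ge1/2$. Thus (2) yields
$$\sum_{T\sim S}x_T\le\frac{40\omega}{L}=\frac12\qquad\text{whenever }x_S>0.\tag{3}$$

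It remains to round. Haxell's theorem [Hax01] states that if the vertices of a graph of maximum degree $\Delta$ are partitioned into nonempty classes of size at least $2\Delta$, then some independent set meets every class.

For a large integer $t$, give agent $i$ a class containing $\lceil tx^i_S\rceil$ copies of each $S\in\mathcal H\cup\{\emptyset\}$. Join copies in different classes if their bundles intersect. Each class has at least $t$ vertices, and copies of $\emptyset$ are isolated. By (3), a copy of $S\ne\emptyset$ in class $i$ has degree at most $t(1/2-x^i_S)+n|\mathcal H|$. This is at most $t/2$ for large $t$. Haxell's theorem now provides the bundles $X_i$. ∎

**Theorem 1.** *Every instance on $\mathcal H$ has a $(500\omega,\varepsilon)$-CAEI for every $\varepsilon>0$. Every multi minded instance has a $500\omega$-CAEI.*

*Proof.* We may assume $\varepsilon\le1/4$. Let $\eta=\varepsilon/|\mathcal H|$. Put $S\in D_i(p)$ if there is $b_i\in[1,1+\varepsilon]$ such that $p(S)\le b_i$ and every $T$ with $v_i(T)>v_i(S)$ has $p(T)\ge b_i+\eta$. This condition is closed in $p$ because $b_i$ ranges over a compact set.

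To see that $D_i(p)$ is nonempty, consider the open intervals $(1+j\eta,\,1+(j+1)\eta)$ for $0\le j\le|\mathcal H|$. One of them contains the price of no usable bundle. Take its left endpoint as $b_i$, and take $S$ maximizing $v_i$ among the affordable bundles. Lemma 3 with $b=1+\varepsilon$ proves the first claim.

For multi minded agents, let $c_i(p)=\min_{S\in F_i}p(S)$, which is infinite if $F_i$ is empty. Let $D_i(p)$ contain the cheapest members of $F_i$ if $c_i(p)\le5/4$, and contain $\emptyset$ if $c_i(p)\ge5/4$. Apply Lemma 3 with $b=5/4$. Every agent with $c_i(p)\le1$ receives a member of her list at price at most $1$. Give the other agents the empty bundle, which is optimal for them at income $1$. ∎

### 3.2 The two obstructions

Example 1 deals with complete weaves. A sparse weave need not contain even a $2\times2$ grid, so it calls for a different argument. We use random lists and the container method of Kleitman and Winston [KW82], in the spirit of lower bounds for list coloring [Alo00, ST12].

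**Theorem 2.** *Every domain has a multi minded instance in which every $(\lambda,\varepsilon)$-CAEI, for any $\varepsilon\ge0$, has $\lambda\ge\max\{\alpha/2,\ c\,w^{1/5}\}$.*

*Proof.* **Gaps.** Let $F$ attain $\alpha$, and take $n=\nu(F)+1\le2\nu(F)$ agents with list $F$. Someone is unserved, so every member of $F$ costs more than $1$. By (1), $p(\mathcal R)>\nu^*(F)\ge\alpha n/2$.

**Weaves.** Take a weave of degree $d=w$ and let $t=\lfloor d^{1/5}\rfloor$. Since $\alpha/2\ge1/2$, we may assume that $t$ exceeds a large constant. A bundle lying on both sides would have degree at most one, so the sides are disjoint. Let $U$ be the vertex set and $m=|U|$. Every good belongs to at most two members of $U$. Write $\Gamma$ for neighborhoods in the weave, and $d_Q(v)=|\Gamma(v)\cap Q|$.

*Step 1: containers.* Let $h=d/(2t^2)\ge t^3/2$. Given an independent set $I$, start with $P=\emptyset$. While some $v\in I$ has more than $h$ neighbors outside $\Gamma(P)$, add it to $P$. At the end $|P|\le m/h\le2m/t^3$, and $I$ is contained in
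$$Q=\{v\in U\setminus\Gamma(P):|\Gamma(v)\setminus\Gamma(P)|\le h\}.$$
Call the sets $Q$ obtained in this way *containers*. Each is determined by $P$, so there are at most $\exp(Cm\log t/t^3)$ of them. Since $Q$ avoids $\Gamma(P)$,
$$d_Q(v)\le d/(2t^2)\qquad\text{for all }v\in Q.\tag{4}$$

*Step 2: a random list.* Choose a root $v\in U$ and a length $l\in\{t,t^2\}$ uniformly and independently. Let $F$ be a uniformly random $l$-element subset of $\Gamma(v)$. We claim that for every container $Q$ and every $E\subseteq U$ with $|E|\le m/8$,
$$\mathbb E\bigl[\,|F\setminus E|\cdot\mathbf 1_{F\cap Q=\emptyset}\bigr]\ge t/64.\tag{5}$$

Fix $v$ and $l$ with $d_Q(v)\le d/(2l)$, and fix $u\in\Gamma(v)\setminus(Q\cup E)$. Given $v$ and $l$, we have $u\in F$ with probability $l/d$. Conditioned on this, the expected size of $F\cap Q$ is at most $1/2$. So each such triple $(v,l,u)$ contributes at least $l/(4md)$ to the left side of (5).

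Let $J=\{u:d_Q(u)>d/(2t)\}$. By (4), $J$ is disjoint from $Q$. There are two cases.

- Suppose $|J\setminus E|\ge m/8$. At least $md/(16t)$ edges join some $u\in J\setminus E$ to some $v\in Q$. By (4), each gives a triple with $l=t^2$. Together they contribute at least $t/64$.
- Otherwise $|J\cup E|\le m/4$. Of the $md/2$ edges, at most $md/4$ meet $J\cup E$, and by (4) at most $md/8$ lie inside $Q$. At least $md/8$ edges remain. Each can be written as $uv$ with $u\notin Q\cup E$ and $v\notin J$, and gives a triple with $l=t$. Together they contribute at least $t/32$.

This proves (5).

*Step 3: many lists.* Draw $n=\lceil32m/t\rceil\le33m/t$ independent lists, one for each agent. Fix a container $Q$. Let $E_j$ be the union of those among the first $j$ lists that miss $Q$, and put
$$\Phi_j=\mathbb E\bigl[e^{-|E_j|/t^2}\,\mathbf 1_{|E_j|\le m/8}\bigr].$$
Each list adds at most $t^2$ elements, and $e^{-a}\le1-a/2$ for $a\in[0,1]$. So (5) gives $\Phi_j\le(1-\frac1{128t})\Phi_{j-1}$. Consequently
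$$\Pr\bigl[|E_n|\le m/8\bigr]\le\exp\Bigl(\frac m{8t^2}-\frac n{128t}\Bigr)\le\exp\Bigl(-\frac m{8t^2}\Bigr).$$
For large $t$ we can take a union bound over the containers. We obtain lists such that, for every container, the lists that miss it together contain more than $m/8$ bundles.

*Step 4: prices.* Consider any $(\lambda,\varepsilon)$-CAEI for these lists. For each served agent, select one listed bundle contained in her allocation. The selected bundles are disjoint, so they form an independent set and lie in some container $Q$. Every agent whose list misses $Q$ is unserved, so all her listed bundles cost more than $1$.

Thus more than $m/8$ members of $U$ cost more than $1$. Each good lies in at most two of them, so $p(\mathcal R)>m/16$. Hence $\lambda>t/528$. ∎

### 3.3 The characterization

Theorem 1 involves fractional weaves, while Theorem 2 involves gaps and integral weaves. The next lemma connects them. It is proved in the appendix.

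**Lemma 4.** *Every domain satisfies $\omega\le C(\alpha w)^4$.*

**Theorem 3.** *Every domain satisfies*
$$\max\{\alpha/2,\ c\,w^{1/5}\}\le\Lambda(\mathcal H)\le500\,\omega\le C(\alpha w)^4.$$
*In particular, the following are equivalent for any class of domains.*

1. *There is a $\lambda$ such that every instance has a $(\lambda,\varepsilon)$-CAEI for every $\varepsilon>0$.*
2. *There is a $\lambda$ such that every multi minded instance has a $\lambda$-CAEI.*
3. *The parameters $\alpha$ and $w$ are bounded on the class.*

*Proof.* Theorem 2 gives the lower bound and shows that each of the first two statements implies the third. Theorem 1 and Lemma 4 give the upper bounds and the converse implications. ∎

The regularity of a weave cannot be replaced by a condition on its minimum degree.

**Example 4.** Pyber, Rödl and Szemerédi [PRS95] constructed graphs of arbitrarily large average degree with no $d$-regular subgraph for any $d\ge3$. Take a bipartite subgraph of large minimum degree. Let the goods be its edges, and for each vertex let the set of incident edges be usable.

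Every usable bundle meets as many pairwise disjoint bundles as we like. However, $w\le2$, and $\alpha=1$ by total unimodularity. So the inflation is bounded by an absolute constant.

### 3.4 Connected bundles and small bundles

It is often easy to bound $\omega$ directly, by a counting argument familiar from piercing problems [Alo98].

**Lemma 5.** *Suppose each usable bundle can be assigned at most $\kappa$ goods, called its marks, so that whenever $S\sim T$, one of the two contains a mark of the other. Then $\omega\le2\kappa$.*

*Proof.* A fractional weave $(z,W)$ of degree $D$ satisfies
$$D|z|\le\sum_{S\sim T}z_Sz_T\le2\sum_Sz_S\sum_{g\text{ a mark of }S}\ell_g(z)\le2\kappa|z|.\qquad∎$$

**Theorem 4.** *Let the goods be the vertices of a graph $G$, and let the usable bundles be its connected vertex sets. Then $\Lambda\le1000(\mathrm{tw}(G)+1)$. The inflation is bounded on a class of graphs if and only if the treewidth is. For planar graphs, $\Lambda=\Theta(\mathrm{tw}(G)+1)$.*

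*Proof.* Root an optimal tree decomposition. The bags meeting a connected set $S$ form a subtree. Let the marks of $S$ be the vertices in the top bag of this subtree. If $S\sim T$, their subtrees intersect, so one contains the top of the other. Lemma 5 and Theorem 1 give the upper bound.

If $G$ has a $t\times t$ grid minor, the unions of the branch sets along its rows and columns reproduce Example 1. Then $\Lambda\ge t/2$. Such a minor exists whenever the treewidth is large enough in terms of $t$, and treewidth $6t$ suffices for planar graphs [RST94]. ∎

**Theorem 5.** *If all usable bundles have at most $k$ goods, then $\Lambda\le k$. The supremum of $\Lambda$ over such domains is at least $k-1+1/k$ when $k-1$ is a prime power, and it is $(1-o(1))k$ in general.*

*Proof.* Repeat the fixed point argument of Lemma 3 with $L=k$ and without $q$. This gives prices of total $kbn$ and lotteries $x^i$ on $D_i(p)$ whose sum has all loads at most $1/k$. Give $\emptyset$ to every agent who has it in her support.

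For the other agents we use Theorem 1.5 of [ABM05]. The *fractional width* of a family $F$ is the least $|f|$ over all $f\in\mathbb R_+^F$ with $\sum_Tf_T|S\cap T|\ge1$ for every $S\in F$. That theorem states that families have pairwise disjoint representatives if the union of any $j\ge1$ of them has fractional width greater than $j-1$.

Let $F$ be the union of the supports of $j$ remaining agents, and let $y$ be $k$ times the sum of their lotteries. Then $y$ is a fractional packing, so every $f$ as above satisfies
$$kj\le\sum_Sy_S\sum_Tf_T|S\cap T|\le k|f|.$$
Thus disjoint representatives exist. The sets $D_i(p)$ from Theorem 1 now give a $(k(1+\varepsilon),\varepsilon)$-CAEI for every $\varepsilon>0$, so $\Lambda\le k$.

For the lower bound, take $t$ disjoint projective planes of order $k-1$, and $t+1$ agents who accept any line. Here $\nu=t$ and $\nu^*=t(k-1+1/k)$. As in Theorem 2, $\lambda>\nu^*/(t+1)$, and we let $t$ grow. For general $k$, use a prime order that is less than $k$ and equal to $(1-o(1))k$. ∎

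## 4 Cake Cutting

Now let $\mathcal R=[0,1)$, with prices given by a density, and let $\mathcal H$ consist of finitely many finite unions of half-open intervals. A CAEI in the sense of [BLM16] allocates the whole cake so that every agent gets an optimal bundle of price at most $1$.

Such an outcome exists if and only if a $1$-CAEI does. Indeed, a CAEI has total price at most $n$. Conversely, the leftover cake in a $1$-CAEI costs at most the unspent money, so it can be cut up and distributed within the budgets. In particular, Example 1 with $t=2$ shows that a CAEI need not exist when agents have two acceptable bundles.

The endpoints of the usable bundles divide the cake into cells. Treat these as goods and spread the price of each uniformly. Then the results of Section 3 apply unchanged.

**Theorem 6.** *If each usable bundle consists of at most $r$ intervals, then $\Lambda\le1000r$, and every multi minded instance has a $1000r$-CAEI. Some such instances require $\lambda>r/2$.*

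*Proof.* Mark the leftmost cell of each interval, and apply Lemma 5 and Theorem 1. For the lower bound, lay out the $r\times r$ grid of Example 1 along the cake. ∎

We next consider a multidimensional cake, where shape is a source of complementarity [BD04, SNHA20]. Here continuity takes the place of perturbed incomes.

Let $\mathcal R\subset\mathbb R^r$ be compact, and let $\mathcal K$ be a family of nonempty compact convex subsets of $\mathcal R$. Assume that $\mathcal K$ is closed in the Hausdorff metric, and closed under homothetic contraction of a member toward any of its points. The usable *plots* are the nonempty interiors of members of $\mathcal K$, and we assume there is at least one.

Each $v_i:\mathcal K\to\mathbb R_+$ is continuous and vanishes on members with empty interior. The valuation is $V_i(X)=\sup\{v_i(K):\operatorname{int}K\subseteq X\}$. Prices are now finite Borel measures, which need not have densities. Define $\alpha,w,\omega$ as suprema over finite families of plots.

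**Theorem 7.** *In this model, there is a $\lambda$ such that every instance has a $\lambda$-CAEI if and only if $\alpha$ and $w$ are finite. In that case $\lambda=500\omega$ suffices.*

*Proof.* Suppose $\alpha$ and $w$ are finite. Then so is $\omega$, by Lemma 4. Let $K_1,K_2,\dots$ be dense in $\mathcal K$, and let $\mu$ be normalized Lebesgue measure on $\mathcal R$.

For large $k$, consider the plots given by $K_1,\dots,K_k$, and represent each cell of their Venn diagram by one of its points. Run the first proof of Theorem 1 with $\varepsilon=1/k$, evaluating the sets $D_i$ at prices $p+\mu$. The hypotheses of Lemma 3 still hold. We obtain a measure $p_k\ge\mu$ of total at most $400\omega(1+1/k)n+1$, and sets $X_i^k\in\mathcal K$ with disjoint interiors. (A single point represents the empty bundle.) Each interior costs at most $1+1/k$. Moreover, $p_k(\operatorname{int}K_j)>1$ whenever $j\le k$ and $v_i(K_j)>v_i(X_i^k)$.

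Pass to a subsequence along which $p_k\to p$ weakly and $X_i^k\to X_i$. Then $p\ge\mu$ and $p(\mathcal R)\le500\omega n$. By convexity, every compact subset of $\operatorname{int}X_i$ lies in $\operatorname{int}X_i^k$ for large $k$. So the interiors of the $X_i$ are disjoint. For the same reason, every open $O$ with closure in $\operatorname{int}X_i$ has $p(O)\le\liminf p_k(O)\le1$. Hence $p(\operatorname{int}X_i)\le1$.

Suppose $v_i(K)>v_i(X_i)$. Contract $K$ slightly toward an interior point and approximate the result. This gives some $K_j\subset\operatorname{int}K$ with $v_i(K_j)>v_i(X_i)$. Then $p(K_j)\ge\limsup p_k(K_j)\ge1$, and so
$$p(\operatorname{int}K)\ge1+\mu(\operatorname{int}K\setminus K_j)>1.$$
Thus $\operatorname{int}X_i$ is optimal for agent $i$.

For the converse, take an instance from Theorem 2 on a finite family of plots. Let $v_i(K)=(1-\mathrm{dist}_i(K)/\eta)_+$, where $\mathrm{dist}_i(K)$ is the least Hausdorff distance from $K$ to the closure of a plot in $F_i$. For small $\eta$, convex sets within $\eta$ of two intersecting plots have intersecting interiors.

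Therefore, in a $\lambda$-CAEI, the agents with positive value determine pairwise disjoint members of their lists. The other agents can afford no listed plot. The proof of Theorem 2 uses only these two facts, so it bounds $\alpha$ and $w$ in terms of $\lambda$. ∎

**Example 5.** Axis-parallel rectangles in a square contain weaves of every degree, so no $\lambda$ suffices for them.

On the other hand, consider convex plots whose diameter is at most $\rho$ times their inradius. Let $S\sim T$, where $a=\operatorname{diam}S\le\operatorname{diam}T$. Contracting $T$ toward a common point shows that $T$ contains a ball of radius $a/\rho$ within distance $a$ of $S$. A grid of $O_r(\rho^r)$ points around $S$ therefore serves as its marks. So such plots admit an $O_r(\rho^r)$-CAEI for all continuous valuations.

## 5 Relation to Other Fairness Notions

The usual consequences of equal incomes survive the relaxation. The arguments for the second and third items below are those of Budish [Bud11].

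**Theorem 8.** *A $(\lambda,\varepsilon)$-CAEI has the following properties.*

1. *If $\varepsilon=0$, it is envy-free.*
2. *If the goods are discrete and $\varepsilon\le1/|\mathcal R|$, it is envy-free up to one good.*
3. *Every agent gets her 1-out-of-$\lceil\lambda n\rceil$ maximin share. That is, she weakly prefers her bundle to the worst part of any partition of $\mathcal R$ into $\lceil\lambda n\rceil$ parts.*
4. *Any family of disjoint bundles, each strictly preferred by some agent to her own, has fewer than $\lambda n$ members.*

*Proof.* With equal incomes, each agent can afford every allocated bundle. For the second item, removing the most expensive good from a nonempty allocated bundle leaves price at most $(1+\varepsilon)(1-1/|\mathcal R|)\le1$. For the third, some part of the partition costs at most $1$. For the fourth, every strictly preferred bundle costs more than $1$. ∎

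## 6 Discussion

Gaps and weaves determine, up to a polynomial, how much inflation a family of usable bundles requires. The exponents in Theorem 3 are unlikely to be optimal, and it would be interesting to know whether $\Lambda=O(\alpha w)$. Our existence proof uses a fixed point theorem. We leave open whether comparable guarantees can be computed in polynomial time, even for multi minded agents.

The characterization is specific to equal or nearly equal incomes. Take $t$ blocks of $2t$ consecutive cells, and let the blocks and the single cells be usable. These are intervals, so $\omega\le2$. One agent has income $t$ and accepts any block. For each block, an agent with income $1$ accepts any of its cells. If the rich agent obtained a block, the agent of that block would be unserved, and the block would cost more than $2t$. So the rich agent is unserved, and the total price exceeds $t^2$, while the total income is only $2t$.

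## Appendix A. Proof of Lemma 4

We use Lemma 3.3 of [CJMM24], which builds on [JS23]. Let $L\ge s\ge2$, and consider a bipartite graph with $e$ edges and sides $A,B$, where $|A|\le|B|$. Suppose all degrees in $B$ equal $s$ and all degrees in $A$ are at most $Le/|A|$. Then the graph has an $r$-regular subgraph for every positive integer $r\le cs/\log L$.

The same conclusion holds for any bipartite graph with average degree at least $2s$ and maximum degree at most $L$. To see this, pass to a subgraph of minimum degree at least $s$, and keep exactly $s$ edges at each vertex of its larger side. Since $w\ge1$, we obtain the following.

> **(R)** If the bipartite intersection graph of two packings has maximum degree at most $L$, where $L\ge2$, then its average degree is at most $Cw\log L$.

We may assume that $\omega$ exceeds a large constant. For $u\in\mathbb R_+^{\mathcal H}$ write $e(u)=\sum_{S\sim T}u_Su_T$, where the sum is over ordered pairs. Let $\Delta=10240\,\omega$.

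**Step 1: bounding all conflicts.** Take a fractional weave $(z,W)$ of degree $D\ge\omega/2$. Apply Lemma 2 to $z$ with $\delta=1/16$, and let $x$ be the restriction of $z$ to the bundles with $q(S)\le1/4$. By (1), the discarded weight is at most $4q(\mathcal R)\le|z|/4$. Hence $x\ne0$ and
$$e(x)\ge D|z|-2D\cdot|z|/4\ge\omega|x|/4.$$
By (2), every $S$ in the support of $x$ satisfies $\sum_{T\sim S}x_T\le\Delta$.

**Step 2: passing to a small or sparse family.** We find a nonzero fractional packing $u$ such that:

- (i) $e(u)\ge d|u|$, where $d=c\,\omega^{1/3}\ge1$;
- (ii) $\sum_{T\sim S}u_T\le\Delta$ for all $S$ in its support;
- (iii) either $|u|\le\Delta$, or each bundle in its support meets at most $\Delta$ bundles in its support.

For $S$ in the support of $x$, let $x^S$ be the restriction of $x$ to $\{T:T\sim S\}$. Then $|x^S|\le\Delta$. If $e(x^S)\ge\omega^{4/3}$ for some such $S$, we can take $u=x^S$.

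Otherwise let $\sigma=10^{-3}\omega^{-2/3}$, and sample each bundle $S$ independently with probability $\sigma x_S$. Join two distinct sampled bundles if they intersect. In expectation, this graph has:

- at most $\sigma|x|$ vertices;
- at least $\sigma^2(e(x)-|x|)/2\ge\sigma^2\omega|x|/16$ edges;
- at most $\frac{\sigma^3}6\sum_Sx_Se(x^S)\le\sigma^3\omega^{4/3}|x|/6$ triangles.

First delete all vertices of degree greater than $5\sigma\Delta$, noting that $5\sigma\Delta\ge1+4\sigma\Delta$. Conditioned on the presence of an edge, each endpoint has at most $\sigma\Delta$ other neighbors in expectation. By Markov's inequality, the edge survives with probability at least $1/2$.

Then delete one vertex from each remaining triangle. The expected number of edges lost in this way is at most
$$5\sigma\Delta\cdot\sigma^3\omega^{4/3}|x|/6\le\sigma^2\omega|x|/100.$$
So at least $\sigma^2\omega|x|/50$ edges remain in expectation. Hence some outcome leaves a nonempty family $F$ with at least $(\sigma\omega/50)|F|$ edges.

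The intersection graph of $F$ has no triangle, so each good lies in at most two members of $F$. Thus $u=\frac12\mathbf 1_F$ is a fractional packing, and $e(u)\ge(\sigma\omega/50)|u|$. Each member of $F$ meets at most $5\sigma\Delta+1\le\Delta$ members of $F$. This establishes (i)–(iii).

**Step 3: extracting two packings.** Let $\tau=\alpha\ln(4\Delta)$. We subtract weighted packings from $u$ until their coefficients sum to $\tau$.

If the current remainder has weight $a>0$, then by the definition of $\alpha$ its support contains a packing $P$ of size $\lceil a/\alpha\rceil$. Subtract $\theta\mathbf 1_P$, with $\theta$ as large as possible subject to the remainder staying nonnegative and the coefficients summing to at most $\tau$. The new weight is at most $ae^{-\theta/\alpha}$. If the remainder becomes zero, assign the unused coefficient to the empty packing.

Every subtraction except possibly the last makes a coordinate zero, so the process ends. The total $u'\le u$ that was subtracted satisfies $|u-u'|\le|u|/(4\Delta)$. By (i) and (ii),
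$$e(u')\ge e(u)-2\Delta|u-u'|\ge d|u|/2.$$

Dividing the coefficients by $\tau$ defines a random packing that contains each $S$ with probability $u'_S/\tau$. Take two independent copies. In expectation, their bipartite intersection graph has $e(u')/\tau^2$ edges and at most $2|u|/\tau$ vertices. So some outcome is nonempty and has average degree at least $d/(2\tau)$.

Each packing lies in the support of $u$ and has at most $\lceil|u|\rceil$ members. By (iii), the maximum degree is therefore at most $\Delta+1$. Now (R) gives
$$\frac{d}{2\alpha\ln(4\Delta)}\le Cw\log(\Delta+1).$$
Thus $\omega^{1/3}\le C\alpha w\log^2\omega$, which implies $\omega\le C(\alpha w)^4$. ∎
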